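\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\convP}{\stackrel{p}{\longrightarrow}}
\newcommand{\convD}{\rightsquigarrow}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of Normality and Efficiency for the Regression-Adjusted LATE Estimator under Covariate-Adaptive Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang, Linton, Tang and Zhang study a regression-adjusted estimator of the local average treatment effect under covariate-adaptive randomization. Their main theorem says that it is asymptotically normal, that its variance can be estimated consistently, and that it is semiparametrically efficient when the working models are correct. We derive all three statements from one elementary lemma on the expectation of a product. The proof uses no coupling, no functional, conditional or martingale central limit theorem, and no local asymptotic normality or convolution theorem. Second moments suffice.
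\end{abstract}

\section{Introduction}

Many field experiments assign treatment by covariate-adaptive randomization (CAR), which steers the treated share of each stratum toward a target. When some subjects ignore their assignment, the usual estimand is the local average treatment effect (LATE) of Imbens and Angrist (1994). Jiang, Linton, Tang and Zhang (2022), henceforth JLTZ, estimate it by a ratio of doubly robust moments. Their main result, Theorem 3.1, gives (i) the normal limit of this estimator, (ii) a consistent variance estimator, and (iii) attainment of the semiparametric efficiency bound (SEB) under correct specification.

The difficulty is that CAR makes the observations dependent, and the original proof meets it twice. For (i) and (ii), it sorts the units, replaces them by independent copies, and uses the stochastic equicontinuity of partial-sum processes. For (iii), it imports a local asymptotic normality (LAN) theorem of Armstrong (2022), which rests on martingale methods. Can one elementary argument do both jobs?

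We show that it can. For observations $O_1,\dots,O_n$ from the experiment,
\begin{equation}\label{eq:key}
F_n=1+\frac{u}{\sqrt n}+\frac{v}{n}+o(n^{-1})\ \text{ in }L^1
\qquad\Longrightarrow\qquad
\E\prod_{i=1}^nF_n(O_i)\to e^{\E v},
\end{equation}
just as for i.i.d.\ data, provided that $u$ has mean zero overall and equal means in the two arms of each stratum. This is Lemma \ref{lem:prod}, and its proof is one paragraph. Taking $F_n=e^{\ii tf/n}$ gives the law of large numbers. Taking $F_n=e^{\ii tf/\sqrt n}$ gives the central limit theorem (CLT). Taking $F_n=(1+g/\sqrt n)^2$ gives the second moment of a likelihood ratio, and then the Cauchy--Schwarz inequality gives the efficiency bound. The remaining algebra is short because the estimator, its variance estimator and the efficient influence function are all built from one residual. The deepest result we quote is L\'evy's continuity theorem.

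Several strands of earlier work bear on this proof. The partial-sum method is due to Bugni, Canay and Shaikh (2018, 2019), and Bugni and Gao (2023) treat the unadjusted LATE estimator. The simplest earlier route to normality that we know is that of Ye, Yi and Shao (2022). They apply a CLT to the within-stratum term given the strata and assignments, treat the between-stratum term separately, and combine the two limits. Bannick et al.\ (2025) and Roma et al.\ (2026, Lemma D.7) extend this conditional argument. We borrow the conditioning from these papers, and our condition on $u$ is their ``universality'' condition. For efficiency bounds, Rafi (2023) proves LAN by partial sums and Armstrong (2022) by martingales. Li and Simchi-Levi (2026) bound the actual variance of estimators with zero or negligible local bias, whereas the SEB here concerns the limit law of any regular estimator. Thus the shortest proof we can assemble from the literature needs two CLTs, an argument joining them, a LAN theorem and the convolution theorem. Here \eqref{eq:key} and Cauchy--Schwarz replace all five.

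The individual devices are old. Splitting off a product with mean one is the trick behind McLeish's (1974) martingale CLT. The one-residual form of the doubly robust moment is familiar from Tsiatis et al.\ (2008), and the efficient influence function has the form found by Hahn (1998) and Fr\"olich (2007). Bounded linear perturbations are standard (van der Vaart, 1998, Example 25.16). Our lower bound is a limiting form of the inequality of Hammersley (1950) and Chapman and Robbins (1951). Gill and Levit (1995) avoid the convolution theorem in a different way, through the van Trees inequality. Our contribution is the reduction of the whole theorem to \eqref{eq:key}.

Sections \ref{sec:setup}--\ref{sec:bound} state the results, and Appendices \ref{app:est}--\ref{app:lem} prove them. Appendix \ref{app:lem} depends only on Section \ref{sec:setup} and may be read first. Appendix \ref{app:extra} is a supplement that the proof does not use.

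\section{Setting}\label{sec:setup}

Unit $i$ has potential outcomes $Y_i(1),Y_i(0)$, binary potential treatments $D_i(1),D_i(0)$, a covariate vector $X_i$, and a stratum $S_i$ in a finite set $\mathcal S$. It is assigned $A_i\in\{0,1\}$, takes the treatment $D_i=D_i(A_i)$, and has the outcome $Y_i=Y_i(D_i)$. We observe $O_i=(A_i,S_i,X_i,D_i,Y_i)$ for $i\le n$. The \emph{cell} $I_a(s)=\{i:A_i=a,\,S_i=s\}$ has size $n_a(s)$. Put $n(s)=n_0(s)+n_1(s)$, $\hat\pi(s)=n_1(s)/n(s)$, $A^{(n)}=(A_i)_{i\le n}$ and $S^{(n)}=(S_i)_{i\le n}$.

\begin{ass}\label{ass:design}
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The vectors $(Y_i(1),Y_i(0),D_i(1),D_i(0),S_i,X_i)$ are i.i.d.\ draws from a fixed population.
\item Given $S^{(n)}$, the collection of these vectors is independent of $A^{(n)}$.
\item Each stratum has probability $p(s)>0$.
\item $\hat\pi(s)\convP\pi(s)\in(0,1)$ for each $s$.
\item $D(1)\ge D(0)$ almost surely, and $H:=\Pr(D(1)>D(0))>0$.
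\item $\E Y(d)^2<\infty$ for $d=0,1$.
\end{enumerate}
\end{ass}

This is Assumption 1 of JLTZ with second moments in place of fourth moments. The condition $H>0$ is implicit there in the definition of the LATE,
\[
\tau=\E[Y(1)-Y(0)\mid D(1)>D(0)].
\]

Let $O=(A,S,X,D,Y)$, with law $P$, be the observation on a generic unit that is assigned $A=1$ with probability $\pi(S)$, independently of everything else given $S$. Expectations of unsubscripted variables refer to this unit. We use the design only through two facts.
\begin{enumerate}[label=(F\arabic*),itemsep=0pt]
\item Given $(A^{(n)},S^{(n)})$, the $O_i$ are independent with laws $P(\,\cdot\mid A=A_i,S=S_i)$.
\item The $S_i$ are i.i.d., and $n_a(s)/n\convP P(A=a,S=s)>0$.
\end{enumerate}
For (F1), the vectors in (i) are independent given $S^{(n)}$, each with the law of its stratum, and by (ii) further conditioning on $A^{(n)}$ changes nothing. Fact (F2) follows from (i), (iii) and (iv). It lets us ignore the event that some cell is empty.

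Write $\pi=\pi(S)$ and $w=A/\pi-(1-A)/(1-\pi)$. For an integrable function $f$ of $O$,
\begin{equation}\label{eq:w}
\E[wf\mid S,X]=\E[f\mid A=1,S,X]-\E[f\mid A=0,S,X],
\end{equation}
which is zero if $f$ depends only on $(S,X)$. Since $Y(D(1))-Y(D(0))=(Y(1)-Y(0))1\{D(1)>D(0)\}$, we obtain
\begin{equation}\label{eq:wald}
\E[wD]=H,\qquad \E[wY]=\tau H.
\end{equation}
We call $f$ \emph{balanced} if $\E f=0$ and $\E[f\mid A,S]=\E[f\mid S]$.

\textbf{Notation.} For a possibly data-dependent function $f$, let $\Pn f=n^{-1}\sum_if(O_i)$ and $\|f\|_n^2=\Pn f^2$. Let $\nabla_sf$ be the sample mean of $f$ over $I_1(s)$ minus its sample mean over $I_0(s)$. The operator $C$ subtracts from $f(O_i)$ the sample mean of $f$ over the cell containing $i$. We write $\hat\pi=\hat\pi(S)$, and $\hat w$ for $w$ with $\hat\pi$ in place of $\pi$.

\section{The Estimator and its Asymptotic Properties}\label{sec:est}

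For $V\in\{D,Y\}$ and $a\in\{0,1\}$, let $\bar\mu^V_a$ be a fixed function of $(S,X)$ that serves as a working model for $\mu_a^V=\E[V\mid A=a,S,X]$. Let $\hat\mu^V_a$ be an estimate of it, and put $\Delta^V_a=\hat\mu^V_a-\bar\mu^V_a$. The estimator is $\hat\tau=\hat G/\hat H$, where $\hat G$ and $\hat H$ are the values, for $V=Y$ and $V=D$ respectively, of
\[
\Pn\left[\frac{A(V-\hat\mu_1^V)}{\hat\pi}-\frac{(1-A)(V-\hat\mu^V_0)}{1-\hat\pi}+\hat\mu^V_1-\hat\mu^V_0\right].
\]
The next condition is Assumption 3 of JLTZ.

\begin{ass}\label{ass:fit}
For all $V$, $a$ and $s$, we have $\nabla_s\Delta^V_a=o_p(n^{-1/2})$, $\|\Delta^V_a\|_n=o_p(1)$ and $\E(\bar\mu_a^V)^2<\infty$.
\end{ass}

To define the variance, put $U=Y-\tau D$, $U(a)=Y(D(a))-\tau D(a)$ and $m_a=\bar\mu^Y_a-\tau\bar\mu^D_a$. With a tilde denoting subtraction of the conditional mean given $S$, let
\[
\Xi_1=\Big(1-\frac1\pi\Big)\tilde m_1-\tilde m_0+\frac{\tilde U(1)}{\pi},\qquad
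\Xi_0=\Big(\frac1{1-\pi}-1\Big)\tilde m_0+\tilde m_1-\frac{\tilde U(0)}{1-\pi},
\]
and $\Xi_2=\E[U(1)-U(0)\mid S]=\E[wU\mid S]$, which has mean zero by \eqref{eq:wald}. For the sample versions, put $\hat U=Y-\hat\tau D$ and $\hat m_a=\hat\mu_a^Y-\hat\tau\hat\mu_a^D$, and let
\[
\hat\Xi_1=C\Big[\Big(1-\frac1{\hat\pi}\Big)\hat m_1-\hat m_0+\frac{\hat U}{\hat\pi}\Big],\qquad
\hat\Xi_0=C\Big[\Big(\frac1{1-\hat\pi}-1\Big)\hat m_0+\hat m_1-\frac{\hat U}{1-\hat\pi}\Big],
\]
and $\hat\Xi_2=\nabla_S\hat U$. Finally, set
\[
\sigma^2=\frac{\E[\pi\Xi_1^2+(1-\pi)\Xi_0^2+\Xi_2^2]}{H^2},\qquad
\hat\sigma^2=\frac{\Pn[A\hat\Xi_1^2+(1-A)\hat\Xi_0^2+\hat\Xi_2^2]}{\hat H^2}.
\]

\begin{thm}[JLTZ, Theorem 3.1]\label{thm:est}
Under Assumptions \ref{ass:design} and \ref{ass:fit}:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\sqrt n(\hat\tau-\tau)\convD\mathcal N(0,\sigma^2)$;
\item $\hat\sigma^2\convP\sigma^2$;
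\item if $\bar\mu_a^V=\mu_a^V$ for all $a$ and $V$, then $\sigma^2$ equals the SEB.
\end{enumerate}
\end{thm}

We add two comments. First, the formulas are those of JLTZ with the $Y$ and $D$ terms collected. Their displayed definition of the centered working model subtracts the conditional mean of $\bar\mu^Y$ even when $V=D$. This is a misprint, and we use the centering in their proof. Second, no rate is required of $\hat\pi-\pi$, and the working models may be wrong in (i) and (ii).

\section{Semiparametric Efficiency Bound}\label{sec:bound}

We now spell out the meaning of part (iii). As in JLTZ, the assignment rule is held fixed. The unknowns are the law of $S$ and the two laws of $(X,D(a),Y(D(a)))$ given $S$, which must agree on $X$. Equivalently, the unknown is a law $Q$ of $O$ with $Q(A=1\mid S,X)=\pi$. A sample under $Q$ is obtained by drawing i.i.d.\ strata, applying the assignment rule, and then drawing the $O_i$ as in (F1) with $Q$ in place of $P$. The parameter is $\tau(Q)=\E_Q[wY]/\E_Q[wD]$.

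Scores have mean zero and leave the law of $A$ given $(S,X)$ unchanged, so the tangent set is
\[
\T=\{g\in L^2(P):\ \E g=0,\ \ \E[g\mid A,S,X]=\E[g\mid S,X]\}.
\]
This is the tangent set of JLTZ, who write $g$ as a stratum score plus a score for each arm. By the quotient rule, the derivative of $\tau(Q)$ along a regular submodel with score $g$ is $\dot\tau(g)=\E[wUg]/H$. The SEB is the largest Cram\'er--Rao bound,
\[
\underline\sigma^2=\sup\{\dot\tau(g)^2:\ g\in\T,\ \E g^2\le1\}.
\]

Because the data are dependent, we must also prove that this number bounds the variance of estimators. For bounded $g\in\T$ and large $n$, the law $dQ_{n,g}=(1+g/\sqrt n)\,dP$ belongs to the model, and
\begin{equation}\label{eq:shift}
\sqrt n\,\big(\tau(Q_{n,g})-\tau\big)=\frac{\E[wUg]}{H+\E[wDg]/\sqrt n}\to\dot\tau(g).
\end{equation}
Call an estimator $T_n$ \emph{regular with limit $Z$} if $\sqrt n(T_n-\tau(Q_{n,g}))\convD Z$ under $Q_{n,g}$ for every bounded $g\in\T$, where the law of $Z$ does not depend on $g$.

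\begin{thm}[cf.\ JLTZ, Theorem 4.1]\label{thm:eff}
Under Assumption \ref{ass:design}:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\underline\sigma^2$ is the value of $\sigma^2$ at the correct working models;
\item every regular estimator with limit $Z$ has $\Var Z\ge\underline\sigma^2$;
\item if Assumption \ref{ass:fit} also holds, then $\hat\tau$ is regular.
\end{enumerate}
\end{thm}

Three points deserve mention. First, part (ii) asks for regularity only along the explicit paths $Q_{n,g}$. It therefore covers every estimator that is regular along all smooth submodels, and it needs no extra conditions on submodels. Second, although we do not use LAN, it follows at once from Lemma \ref{lem:lim}: by Step 2 of Appendix \ref{app:eff}, the log-likelihood ratio is $\sqrt n\,\Pn g-\Pn g^2/2+O(n^{-1/2})$. With \eqref{eq:shift}, this supplies the hypotheses of the convolution and local asymptotic minimax theorems for readers who want those forms of the bound. Third, the tangent set of JLTZ does not impose on alternatives the inequalities implied by the absence of defiers. Appendix \ref{app:extra} shows that imposing them leaves the bound unchanged if there are compliers at almost every $(S,X)$, and that some such condition is needed.

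\appendix

\section{Proof of Theorem \ref{thm:est}}\label{app:est}

By Lemma \ref{lem:lim}, $\Pn f\convP\E f$ for $f\in L^1(P)$, and $\sqrt n\,\Pn f\convD\mathcal N(0,\E f^2)$ for balanced $f\in L^2(P)$. For any $f\in L^2(P)$, put $f^\circ=f-\E[f\mid A,S]$. Each function $f^\circ1\{A=a,S=s\}$ is balanced, so by (F2) every cell mean of $f^\circ$ is $O_p(n^{-1/2})$. Hence
\begin{equation}\label{eq:contrast}
\nabla_sf=\E[wf\mid S=s]+\nabla_sf^\circ=\E[wf\mid S=s]+O_p(n^{-1/2}).
\end{equation}
Also, by the definition of $\hat\pi$, every function $f$ satisfies
\begin{equation}\label{eq:strat}
\Pn[\hat wf]=\sum_{s}\frac{n(s)}n\,\nabla_sf.
\end{equation}

\textbf{Step 1: one residual.} Define
\[
R^V=V-(1-\pi)\bar\mu_1^V-\pi\bar\mu_0^V,\qquad
\hat R^V=V-(1-\hat\pi)\hat\mu_1^V-\hat\pi\hat\mu_0^V,
\]
and let $R=R^Y-\tau R^D=U-(1-\pi)m_1-\pi m_0$ and $\hat R=\hat R^Y-\hat\tau\hat R^D$. Substituting $A=1$ and $A=0$ in the definitions of Section \ref{sec:est} gives
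\[
\hat G=\Pn[\hat w\hat R^Y],\qquad \hat H=\Pn[\hat w\hat R^D],\qquad
\Xi_A=wR^\circ,\qquad \hat\Xi_A=\hat w\,C\hat R.
\]
Moreover, $\Xi_2=\E[wR\mid S]$ by \eqref{eq:w}. Put
\[
\xi=wR^\circ+\Xi_2 .
\]
Since $\E[\xi\mid A,S]=\Xi_2$, the function $\xi$ is balanced and $\E\xi^2=\E\Xi_A^2+\E\Xi_2^2=H^2\sigma^2$.

\textbf{Step 2: estimation error in the residual.} We have
\[
R^V-\hat R^V=(1-\hat\pi)\Delta_1^V+\hat\pi\Delta_0^V-(\hat\pi-\pi)(\bar\mu_1^V-\bar\mu_0^V),
\]
with coefficients that are constant within strata. Here $\nabla_s\bar\mu_a^V=O_p(n^{-1/2})$ by \eqref{eq:contrast} and \eqref{eq:w}, and $\|\bar\mu_a^V\|_n=O_p(1)$. Assumption \ref{ass:fit} and $\hat\pi(s)\convP\pi(s)$ therefore give
\begin{equation}\label{eq:hats}
\nabla_s(\hat R^V-R^V)=o_p(n^{-1/2}),\qquad \|\hat R^V-R^V\|_n=o_p(1).
\end{equation}

\textbf{Step 3: part (i).} By \eqref{eq:contrast}--\eqref{eq:hats}, $\hat H\convP\E[wR^D]=H$ and
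\begin{align*}
\hat H(\hat\tau-\tau)=\hat G-\tau\hat H
&=\Pn[\hat wR]+o_p(n^{-1/2})\\
&=\Pn[\hat wR^\circ+\Xi_2]+o_p(n^{-1/2})
=\Pn\xi+o_p(n^{-1/2}).
\end{align*}
The last equality holds because $\hat w-w$ is constant and $o_p(1)$ on each cell, while the cell means of $R^\circ$ are $O_p(n^{-1/2})$. As $\xi$ is balanced,
\begin{equation}\label{eq:linear}
\sqrt n(\hat\tau-\tau)=\sqrt n\,\Pn\xi/H+o_p(1)\convD\mathcal N(0,\sigma^2).
\end{equation}

\textbf{Step 4: part (ii).} From \eqref{eq:hats}, $\hat\tau\convP\tau$ and $\|R^D\|_n=O_p(1)$, we get $\|\hat R-R\|_n=o_p(1)$. The operator $C$ is an orthogonal projection for $\|\cdot\|_n$, and $CR=CR^\circ$ differs from $R^\circ$ by the cell means of $R^\circ$. Thus
\[
\|C\hat R-R^\circ\|_n\le\|\hat R-R\|_n+\|CR^\circ-R^\circ\|_n=o_p(1).
\]
Since $\hat w\convP w$ on each cell and $\|R^\circ\|_n=O_p(1)$, it follows that $\|\hat\Xi_A-\Xi_A\|_n=o_p(1)$. Next, \eqref{eq:contrast} gives $\nabla_s\hat U=\nabla_sY-\hat\tau\nabla_sD\convP\E[wU\mid S=s]$, so $\|\hat\Xi_2-\Xi_2\|_n=o_p(1)$. The law of large numbers now yields
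\[
\hat H^2\hat\sigma^2=\|\hat\Xi_A\|_n^2+\|\hat\Xi_2\|_n^2\convP\E\Xi_A^2+\E\Xi_2^2=H^2\sigma^2 .
\]
This proves (ii). Part (iii) is Theorem \ref{thm:eff}(i), which we prove next. \qed

\section{Proof of Theorem \ref{thm:eff}}\label{app:eff}

Every $g\in\T$ is balanced, because $X$ and $A$ are independent given $S$.

\textbf{Step 1: part (i).} For any square-integrable working models, the definition of $\xi$ reads
\[
\xi=wR-\big\{\E[wR\mid A,S]-\E[wR\mid S]\big\}.
\]
Let $g\in\T$. The term in braces is orthogonal to $g$, since $g$ is balanced. So is $w(U-R)$, since $U-R$ depends only on $(S,X)$ and $\E[wg\mid S,X]=0$ by \eqref{eq:w}. Hence
\begin{equation}\label{eq:grad}
\dot\tau(g)=\E[\xi g]/H\qquad\text{for all }g\in\T.
\end{equation}
Now take the correct working models, which are square integrable by Jensen's inequality. Then $\E[U\mid A,S,X]=m_A$, so $\E[wR\mid A,S,X]=m_1-m_0$ for both values of $A$. As $\E[wR]=0$, we have $wR\in\T$. The term in braces therefore vanishes, and $\xi=wR\in\T$. By \eqref{eq:grad} and the Cauchy--Schwarz inequality with its equality case, $\underline\sigma^2=\E\xi^2/H^2=\sigma^2$.

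\textbf{Step 2: the likelihood ratio.} Fix a bounded $g\in\T$ and let $b(S)=\E[g\mid A,S]$. Passing from $P$ to $Q_{n,g}$ multiplies the law of $S$ by $1+b/\sqrt n$. It multiplies the law of $O$ given $(A,S)$ by $(1+g/\sqrt n)/(1+b/\sqrt n)$. The assignment rule is unchanged, so the likelihood ratio of the whole sample is
\[
L_n(g)=\prod_{i=1}^n\big(1+g(O_i)/\sqrt n\big).
\]
It has mean one, and $\E L_n(g)^2\to e^{\E g^2}$ by Lemma \ref{lem:lim}(c).

\textbf{Step 3: part (ii).} We may assume $\E Z^2<\infty$. By regularity and \eqref{eq:shift}, $Z_n=\sqrt n(T_n-\tau)$ converges in law to $Z$ under $P$ and to $Z+\dot\tau(g)$ under $Q_{n,g}$. Let $k(z)=\max\{-M,\min\{z,M\}\}$. The Cauchy--Schwarz inequality gives
\[
\big(\E[k(Z_n)(L_n(g)-1)]\big)^2\le\Var k(Z_n)\cdot\E(L_n(g)-1)^2 .
\]
Since $k$ is bounded and continuous, we may let $n\to\infty$ to get
\[
\big(\E k(Z+\dot\tau(g))-\E k(Z)\big)^2\le\Var k(Z)\cdot\big(e^{\E g^2}-1\big).
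\]
Letting $M\to\infty$ gives $\dot\tau(g)^2\le\Var Z\cdot(e^{\E g^2}-1)$ by dominated convergence. Replace $g$ by $hg$, divide by $h^2$, and let $h\downarrow0$. The result is
\begin{equation}\label{eq:CR}
\dot\tau(g)^2\le\Var Z\cdot\E g^2 .
\end{equation}
The map $f\mapsto f-\E[f\mid A,S,X]+\E[f\mid S,X]-\E f$ is a continuous projection of $L^2(P)$ onto $\T$ that preserves boundedness. So bounded functions are dense in $\T$, and \eqref{eq:CR} holds for all $g\in\T$. This proves (ii).

\textbf{Step 4: part (iii).} An event $B_n$ has probability $\E[L_n(g)1_{B_n}]\le(\E L_n(g)^2\cdot\E1_{B_n})^{1/2}$ under $Q_{n,g}$. The remainder in \eqref{eq:linear} is therefore still $o_p(1)$ under $Q_{n,g}$. By Lemma \ref{lem:lim}(b) and \eqref{eq:grad}, $\sqrt n(\hat\tau-\tau)\convD\mathcal N(\dot\tau(g),\sigma^2)$ under $Q_{n,g}$. Subtracting \eqref{eq:shift} gives regularity. \qed

\section{Technical Lemmas Used in the Proofs}\label{app:lem}

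\begin{lem}\label{lem:prod}
Assume (F1) and (F2). Let $F_n$, $u$ and $v$ be integrable complex-valued functions of $O$. If $u$ is balanced and $\E|F_n-1-u/\sqrt n-v/n|=o(1/n)$, then
\[
\E\prod_{i=1}^nF_n(O_i)\to e^{\E v}.
\]
\end{lem}

\begin{proof}
Let $b(s)=\E[u\mid S=s]$. Each cell has positive probability and $u$ is balanced, so for large $n$ we can write
\[
\E[F_n\mid A=a,S=s]=\Big(1+\frac{b(s)}{\sqrt n}\Big)\Big(1+\frac{c_n(a,s)}n\Big),
\qquad c_n(a,s)\to\E[v\mid A=a,S=s].
\]
By (F1), $\E\prod_iF_n(O_i)=\E[M_nK_n]$, where
\[
M_n=\prod_{i=1}^n\Big(1+\frac{b(S_i)}{\sqrt n}\Big),\qquad
K_n=\prod_{a,s}\Big(1+\frac{c_n(a,s)}n\Big)^{n_a(s)}.
\]
The $b(S_i)$ are i.i.d.\ with mean zero, so $\E M_n=1$ and $\E|M_n|^2=(1+\E|b(S)|^2/n)^n$ is bounded. The variables $K_n$ are uniformly bounded, since $|K_n|\le\exp\max_{a,s}|c_n(a,s)|$, and $K_n\convP e^{\E v}$ by (F2). Therefore
\[
\big|\E[M_nK_n]-e^{\E v}\big|^2=\big|\E[M_n(K_n-e^{\E v})]\big|^2\le\E|M_n|^2\cdot\E|K_n-e^{\E v}|^2\to0.\qedhere
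\]
\end{proof}

\begin{lem}\label{lem:lim}
Assume (F1) and (F2). Let $f,g,g'$ be real functions of $O$, with $g$ and $g'$ bounded and balanced, and let $L_n(g)=\prod_i(1+g(O_i)/\sqrt n)$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $f\in L^1(P)$, then $\Pn f\convP\E f$.
\item If $f\in L^2(P)$ is balanced, then $\E[L_n(g)e^{\ii t\sqrt n\,\Pn f}]\to e^{\ii t\E[fg]-t^2\E f^2/2}$ for all real $t$. In particular, taking $g=0$, $\sqrt n\,\Pn f\convD\mathcal N(0,\E f^2)$.
\item $\E[L_n(g)L_n(g')]\to e^{\E[gg']}$.
\end{enumerate}
\end{lem}

\begin{proof}
Apply Lemma \ref{lem:prod} with the following choices.
\[
\begin{array}{c|c|c|c}
 & F_n & u & v\\ \hline
\text{(a)} & e^{\ii tf/n} & 0 & \ii tf\\
\text{(b)} & (1+g/\sqrt n)\,e^{\ii tf/\sqrt n} & g+\ii tf & \ii tfg-t^2f^2/2\\
\text{(c)} & (1+g/\sqrt n)(1+g'/\sqrt n) & g+g' & gg'
\end{array}
\]
The expansion is exact in (c). In (a) and (b) it follows by dominated convergence from
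\[
|e^{\ii x}-1-\ii x|\le\min\{2|x|,x^2\},\qquad
|e^{\ii x}-1-\ii x+x^2/2|\le\min\{x^2,|x|^3\}.
\]
L\'evy's continuity theorem turns the limits of characteristic functions into the stated convergences.
\end{proof}

\section{An Additional Result: Alternatives without Defiers}\label{app:extra}

Call a law $Q$ in the model of Section \ref{sec:bound} \emph{structural} if it is generated by potential outcomes and treatments with $D(1)\ge D(0)$. Let $\mathcal K$ be the cone of bounded $g\in\T$ for which $(1+hg)\,dP$ is structural for all small $h>0$.

\begin{prop}
Suppose that Assumption \ref{ass:design} holds and that $\Pr(D(1)>D(0)\mid S,X)>0$ almost surely. Then Theorem \ref{thm:eff}(ii) remains true if regularity is required only for $g\in\mathcal K$.
\end{prop}

\begin{proof}
For $g,g'\in\mathcal K$, repeat Step 3 of Appendix \ref{app:eff} with $L_n(g)-L_n(g')$ in place of $L_n(g)-1$. By Lemma \ref{lem:lim}(c),
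\[
\dot\tau(g-g')^2\le\Var Z\cdot\big(e^{\E g^2}-2e^{\E[gg']}+e^{\E g'^2}\big).
\]
Scaling both functions by $h\downarrow0$ gives \eqref{eq:CR} for $g-g'$. It remains to show that $\mathcal K-\mathcal K$ is dense in $\T$.

Put $Q_{ad}=Q(Y\in\cdot\,,D=d\mid A=a,S,X)$. A law $Q$ is structural exactly when $Q_{01}\le Q_{11}$ and $Q_{10}\le Q_{00}$ (see Kitagawa, 2015). Indeed, under a structural law, $Q_{01}$ and $Q_{10}$ are the contributions of always-takers and never-takers, and $Q_{11}-Q_{01}$ and $Q_{00}-Q_{10}$ are those of compliers. Conversely, the two differences have equal mass, so when they are nonnegative these four measures define such a population. Since $P$ is structural, a bounded $g\in\T$ lies in $\mathcal K$ whenever, for each fixed $(S,X,D,Y)$, its value at $A=D$ is at least its value at $A=1-D$.

Let $q_a=P(D=a\mid A=a,S,X)$, which is positive by hypothesis, and let $B=\{\min(q_0,q_1)\ge\varepsilon\}$. For $g\in\T$ with $|g|\le M$, define
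\[
\kappa=1_B\Big(\frac{1\{D=A\}}{q_A}-1\Big),\qquad g_\varepsilon=1_B\,g+1_{B^c}\,\E[g\mid S,X].
\]
Both are bounded elements of $\T$, and both $2M\kappa$ and $g_\varepsilon+2M\kappa$ meet the criterion above. Hence $g_\varepsilon\in\mathcal K-\mathcal K$. Finally, $g_\varepsilon\to g$ in $L^2(P)$ as $\varepsilon\downarrow0$.
\end{proof}

The hypothesis cannot simply be dropped. Suppose that there are no covariates and two strata, the first containing only compliers and the second only never-takers with a nonconstant outcome. Under every structural $Q\ll P$, the outcomes $Y$ and $Y1\{S=1\}$ have the same LATE. The unadjusted estimator computed from $Y1\{S=1\}$ is therefore regular along $\mathcal K$, by Theorem \ref{thm:eff}(iii). Its asymptotic variance is smaller than $\underline\sigma^2$ by $p(2)\Var(Y\mid S=2)/\{H^2\pi(2)(1-\pi(2))\}$. In such degenerate cases, Theorem \ref{thm:est}(iii) must be read with the tangent set $\T$ that JLTZ use.

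\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.
\item Bannick, M. S., J. Shao, J. Liu, Y. Du, Y. Yi, and T. Ye (2025). A general form of covariate adjustment in clinical trials under covariate-adaptive randomization. \emph{Biometrika}. arXiv:2306.10213.
\item Bugni, F. A., I. A. Canay, and A. M. Shaikh (2018). Inference under covariate-adaptive randomization. \emph{Journal of the American Statistical Association} 113, 1784--1796.
\item Bugni, F. A., I. A. Canay, and A. M. Shaikh (2019). Inference under covariate-adaptive randomization with multiple treatments. \emph{Quantitative Economics} 10, 1747--1785.
\item Bugni, F. A. and M. Gao (2023). Inference under covariate-adaptive randomization with imperfect compliance. \emph{Journal of Econometrics} 237. arXiv:2102.03937.
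\item Chapman, D. G. and H. Robbins (1951). Minimum variance estimation without regularity assumptions. \emph{Annals of Mathematical Statistics} 22, 581--586.
\item Fr\"olich, M. (2007). Nonparametric IV estimation of local average treatment effects with covariates. \emph{Journal of Econometrics} 139, 35--75.
\item Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
\item Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica} 66, 315--331.
\item Hammersley, J. M. (1950). On estimating restricted parameters. \emph{Journal of the Royal Statistical Society B} 12, 192--240.
\item Imbens, G. W. and J. D. Angrist (1994). Identification and estimation of local average treatment effects. \emph{Econometrica} 62, 467--475.
\item Jiang, L., O. B. Linton, H. Tang, and Y. Zhang (2022). Improving estimation efficiency via regression-adjustment in covariate-adaptive randomizations with imperfect compliance. arXiv:2201.13004. Numbering follows the revised version.
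\item Kitagawa, T. (2015). A test for instrument validity. \emph{Econometrica} 83, 2043--2063.
\item Li, J. and D. Simchi-Levi (2026). Semiparametric efficiency in sequential experiments: characterization and design via average propensity. arXiv:2606.31190.
\item McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. \emph{Annals of Probability} 2, 620--628.
\item Rafi, A. (2023). Efficient semiparametric estimation of average treatment effects under covariate adaptive randomization. arXiv:2305.08340.
\item Roma, E., M.-F. Beclin, A. Remiro-Az\'ocar, S. Yang, and T.-T. Vo (2026). Augmenting matching-adjusted indirect comparisons under simple and covariate-adaptive randomization schemes. arXiv:2612.31754.
\item Tsiatis, A. A., M. Davidian, M. Zhang, and X. Lu (2008). Covariate adjustment for two-sample treatment comparisons in randomized clinical trials: a principled yet flexible approach. \emph{Statistics in Medicine} 27, 4658--4677.
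\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Ye, T., Y. Yi, and J. Shao (2022). Inference on the average treatment effect under minimization and other covariate-adaptive randomization methods. \emph{Biometrika} 109, 33--47. arXiv:2007.09576.
\end{list}
\endgroup

\end{document}
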